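\documentclass[a4paper]{article}
\usepackage{geometry,amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exa}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ALPC}{\mathcal{ALPC}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Nested Awareness Determines Priors on Connected Belief Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who is unaware of some propositions cannot separate worlds that differ only in them. In Kubono's Awareness Logic with Partitions and Chains ($\ALPC$), this merges her information cells, and it can do so again at every step of a chain of agents who imagine one another. To apply the logic to games, one needs probabilities on the merged cells. An agent's probabilistic beliefs, however, assign no weights to her own cells.

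We show that nesting supplies these weights. We study rules that turn a belief space into a belief space on the distinguishable worlds, subject to three axioms: explicit knowledge implies implicit knowledge, beliefs are kept when all of them remain expressible, and losing awareness in two steps is the same as losing it in one. We classify these rules on finite connected spaces in which every belief has full support on its cell. For two agents there is exactly one. It merges cells as $\ALPC$ does and weights them by the stationary distributions of iterated expectations. For more agents the rules correspond one-to-one to tiered networks on the agents, and exactly one is symmetric. Priors, averaging and continuity are not assumed. The classification extends to suitably closed classes of countable connected spaces, while no rule exists on all finite spaces or on all countable connected spaces. As applications, we obtain a converse of Aumann's agreement theorem and characterize the beliefs under which differently aware players reach the same convention in linear coordination games.
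\end{abstract}

\section{Introduction}

Logics of awareness separate what follows from an agent's information, her \textit{implicit knowledge}, from what she is in a position to use, her \textit{explicit knowledge} \cite{FH}. Kubono's logic $\ALPC$ \cite{K24} adds two ingredients in order to treat one agent's knowledge of another's. First, an agent identifies worlds that agree on the atoms of which she is aware. Her information cells then overlap, and explicit knowledge is evaluated on the larger cells obtained by transitive closure. Second, awareness is indexed by \textit{chains} such as $(a,b,a)$, which stands for $a$ as imagined by $b$ as imagined by $a$. Awareness can only shrink as a chain grows.

A main intended application of $\ALPC$ is game theory. Players act on probabilities, and this raises an obstacle. A probabilistic model of interactive beliefs gives each agent one distribution on each of her cells. It does not compare one of her cells with another, since she always knows implicitly which cell she is in. When unawareness merges two cells, exactly this comparison is needed. The following example borrows its setting from \cite{K24}.

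\begin{exa}
Two store owners have different information. Owner $a$ knows whether demand is high ($p$). Owner $b$ knows whether a new wholesaler has arrived ($q$) and, if so, whether it offers a discount ($r$). In the three cases $q\wedge r$, $q\wedge\neg r$ and $\neg q$, owner $b$ gives $p$ the probabilities $9/10$, $1/2$ and $1/10$. Owner $a$ gives the three cases the probabilities $(5/8,1/4,1/8)$ if $p$ holds, and $(1/2,1/4,1/4)$ otherwise. What probability does an imaginary $b$ who is aware only of $p$ give to $p$?
\end{exa}

Averaging the merged cells with equal weights gives $1/2$. Suppose, however, that this imaginary $b$ lives in the mind of someone who is already unaware of $r$. That person sees two cells, with probabilities $7/10$ and $1/10$, and the same method now gives $2/5$. Equal weights are therefore inconsistent with nested reasoning.

One could add a prior for each agent to the model. But if the model describes only what the agents believe now, a prior has no evident meaning: all positive weights on an agent's cells generate the same beliefs. This is central to Gul's objection to the common prior assumption \cite{Gul}. We take the opposite route. We add no data, and we ask which methods of merging are consistent with nested reasoning.

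We call such a method a \textit{rule} and impose the three axioms in Table 1. Throughout, beliefs have full support on their cells. A space is \textit{connected} if the agents have no nontrivial public information. On finite connected spaces, our main result (Theorems 1 and 2) says the following.
\begin{itemize}
\item Every rule merges cells by the transitive closure of $\ALPC$.
\item For two agents there is exactly one rule. It conditions on the unique pair of priors $\mu_a,\mu_b$ that agree on every cell of $a$ and on every cell of $b$. These are the stationary distributions in Samet's theory of iterated expectations \cite{Samet}. They exist even when there is no common prior.
\item For any number of agents, the rules correspond one-to-one to tiered networks, which specify whose opinions weight whose cells. Exactly one rule treats the agents symmetrically.
\end{itemize}
In Example 1 the answer is $2/3$. The result also gives priors a meaning without an earlier moment in time: an agent's prior is what she would believe if unawareness deprived her of all her information.

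The axioms mention neither priors nor averages, so both have to be constructed. There are two main ideas. The first is to encrypt an agent's information with a private coin, which turns a question about her alone into one that the axioms answer. The second is to pass the true world through a slightly noisy channel. This merges all cells into one, and undoing the noise recovers a prior.

\paragraph*{Overview}
Section 2 defines rules, uses them to interpret explicit probabilities, and works out Example 1. Section 3 proves that every network gives a rule and that every rule on connected spaces comes from a network. It then shows the limits of this result and applies it to agreement and coordination. Section 4 discusses related work, and Section 5 concludes.

\section{Explicit Probabilities with Partitions and Chains}

\subsection{Language}

Let $\mathcal P$ be a countably infinite set of atoms and $\G$ a finite set of at least two agents. A \textit{chain} is a non-empty finite sequence of agents in which no agent occurs twice in a row. We admit all chains, and we write $\theta\preceq\theta'$ if $\theta$ is an initial segment of $\theta'$. Formulas are given by
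\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid I_i\varphi\mid A_\theta\varphi\mid E_\theta\varphi\mid P^s_\theta\varphi ,
\]
where $p\in\mathcal P$, $i\in\G$, $\theta$ is a chain, and $s\in[0,1]$ is rational. The operators $I_i$, $A_\theta$ and $E_\theta$ express implicit knowledge, awareness and explicit knowledge, as in \cite{K24}. The new formula $P^s_\theta\varphi$ says that the last member of $\theta$, with the awareness of $\theta$, explicitly gives $\varphi$ probability at least $s$.

\subsection{Semantics}

We write $\Delta(W)$ for the set of probability distributions on $W$, $f_\#\mu$ for the image of $\mu$ under a map $f$, $\mu(h)$ for the expectation of a bounded function $h$, and $1_X$ for the indicator of a set $X$.

\begin{df}
A belief space is a tuple $T=\langle W,\{\sim_i,t_i\}_{i\in\G}\rangle$, where:
\begin{itemize}
\item $W$ is a non-empty finite or countable set of worlds;
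\item $\sim_i$ is an equivalence relation on $W$, whose classes are the cells of $i$;
\item $t_i:W\to\Delta(W)$ is constant on each cell of $i$, and the support of $t_i(w)$ is exactly the cell of $i$ containing $w$.
\end{itemize}
\end{df}

An \textit{$i$-event} is a union of cells of $i$. For non-empty $J\subseteq\G$, a \textit{$J$-event} is a set that is an $i$-event for all $i\in J$, and a \textit{$J$-component} is a minimal non-empty $J$-event. The space is \textit{connected} if $W$ is its only $\G$-component. An agent is \textit{uninformed} if she has one cell, and \textit{fully informed} if all her cells are singletons.

We write $t_ih$ for the function $w\mapsto t_i(w)(h)$. A \textit{prior} of $i$ is a distribution $\mu$ with $\mu=\sum_w\mu(w)t_i(w)$. Equivalently, conditioning $\mu$ on any cell of $i$ of positive mass gives her belief there. A \textit{common prior} is a prior of every agent.

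\begin{df}
A morphism from $T$ to $T'$ is a surjection $f:W\to W'$ such that $f_\#t_i(w)=t'_i(f(w))$ for all $i$ and $w$. An automorphism is a bijective morphism from $T$ to itself.
\end{df}

This is the usual notion of a map that preserves beliefs of all orders \cite{MZ}. By comparing supports, we see that a morphism maps each cell onto a cell.

We need two ways of adding detail to a space. A \textit{channel} on $W$ is a stochastic matrix $K(w,z)$ whose set of outputs $z$ is countable, and finite if $W$ is finite. Outputs that never occur are discarded. We write $KL$ for the matrix product and regard maps as channels with entries $0$ and $1$. The space $T*K$ adds an output that nobody observes. Its worlds are the pairs $(w,z)$ with $K(w,z)>0$, and at $(w,z)$ agent $i$ gives $(v,y)$ the probability $t_i(w)(v)K(v,y)$.

For $J\subsetneq\G$ and $\rho\in(0,1)^{\G\setminus J}$, the \textit{coin} $O(J,\rho)$ is the space on $\{0,1\}$ in which the members of $J$ are fully informed, and each $j\notin J$ is uninformed and gives $1$ the probability $\rho_j$. We write $U_J$ for the fair coin, in which all $\rho_j=1/2$. A coin is \textit{hidden} if $J=\emptyset$. In a product $T\times T'$, cells are products of cells and beliefs are product distributions. The projections from $T\times T'$ to its factors and from $T*K$ to $T$ are morphisms. Both constructions preserve connectedness.

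\begin{df}
A domain is a class $\D$ of belief spaces that contains all finite connected spaces and is closed under $T\mapsto T*K$ and under products with fair coins and hidden coins. A rule on $\D$ assigns to each $T\in\D$ and each surjection $f:W\to W'$ a space $T/f\in\D$ with set of worlds $W'$, subject to the axioms in Table 1.
\end{df}

\begin{table}[h]
\caption{Axioms for a rule}
\centering
\begin{tabular}{|l|l|}
\hline
EI & If $w\sim_i v$ in $T$, then $f(w)\sim_i f(v)$ in $T/f$.\\
PRES & If $f$ is a morphism from $T$ to $T'$, then $T/f=T'$.\\
NEST & $(T/f)/g=T/(g\circ f)$.\\
\hline
\end{tabular}
\end{table}

The finite connected spaces form the smallest domain, and the reader may keep this case in mind. The map $f$ records which worlds an agent can tell apart, and $T/f$ is the situation as it appears to her. Axiom EI says that explicit knowledge implies implicit knowledge. Axiom PRES says that nothing changes if the beliefs of \emph{all} agents can be expressed on $W'$. Axiom NEST says that a person who sees only $T/f$ can work out, by the same rule, the view of a still less aware person.

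\begin{df}
Fix a rule on $\D$. A model $M$ consists of $T\in\D$, a valuation $V:\mathcal P\to2^W$, and non-empty sets $\mathscr A_\theta\subseteq\mathcal P$ with $\mathscr A_{\theta'}\subseteq\mathscr A_\theta$ whenever $\theta\preceq\theta'$. Write $w\approx_\theta v$ if $w$ and $v$ agree on $\mathscr A_\theta$. Let $f_\theta$ send each world to its $\approx_\theta$-class, and let $T_\theta=T/f_\theta$. Let $i$ be the last member of $\theta$, and let $t_\theta(w)$ be her belief in $T_\theta$ at $f_\theta(w)$. Atoms and connectives are interpreted as usual, and
\begin{align*}
M,w\vDash I_j\varphi&\ \text{ iff }\ M,v\vDash\varphi\text{ for all }v\sim_j w;\\
M,w\vDash A_\theta\varphi&\ \text{ iff }\ \text{every atom of $\varphi$ is in }\mathscr A_\theta;\\
M,w\vDash E_\theta\varphi&\ \text{ iff }\ M,w\vDash A_\theta\varphi\text{ and }M,v\vDash\varphi\text{ whenever }(w,v)\in({\sim_i}\circ{\approx_\theta})^+;\\
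M,w\vDash P^s_\theta\varphi&\ \text{ iff }\ M,w\vDash A_\theta\varphi\text{ and }t_\theta(w)(\{x\mid\varphi\text{ holds throughout }f_\theta^{-1}(x)\})\ge s.
\end{align*}
\end{df}

Here ${}^+$ is transitive closure, and the first three clauses are those of $\ALPC$. If $\theta\preceq\theta'$, then $f_{\theta'}=g\circ f_\theta$ for a surjection $g$. Conversely, every composable pair of surjections arises in this way, up to the names of worlds, from a suitable valuation and suitable awareness sets. This is why we state the axioms for arbitrary surjections.

\subsection{Properties}

A surjection $f$ is \textit{lossless} on $T$ if, for every $i$, the distribution $f_\#t_i(w)$ depends only on $f(w)$.

\begin{lemma}\label{lossless}
Fix a rule on $\D$ and let $T\in\D$.
\begin{itemize}
\item[(a)] If $f$ is lossless on $T$, then it is a morphism from $T$ to $T/f$.
\item[(b)] A surjection $f$ is lossless in each of these cases: $f(w)=f(v)$ implies $w\sim_iv$ for all $i$; each agent is uninformed or fully informed; the fibers of $f$ are the orbits of an automorphism.
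\item[(c)] If $\tau$ is an automorphism of $T$ and $\tau'$ is a permutation of $W'$ with $f\circ\tau=\tau'\circ f$, then $\tau'$ is an automorphism of $T/f$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $t'_i(f(w))=f_\#t_i(w)$. Its support contains $f(w)$. Each point of this support has the form $f(v)$ with $v\sim_iw$, so $t'_i$ is constant on it. Hence the supports partition $W'$ and define a belief space to which $f$ is a morphism. Apply PRES.

(b) The first two cases are immediate. In the third, $f\circ\tau=f$ gives $f_\#t_i(\tau w)=f_\#\tau_\#t_i(w)=f_\#t_i(w)$.

(c) Bijections are lossless, so $\tau'$ is a morphism from $T/f$ to $(T/f)/\tau'=(T/\tau)/f=T/f$.
\end{proof}

\subsection{Formalization of the Example}

Example 1 is a connected space with six worlds, two cells of $a$, and three cells of $b$. By the results of Section 3, we must find priors $\mu_a,\mu_b$ that agree on all five cells. Let $x$ be their common probability of $p$. Using $\mu_a$, the three cases have weights
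\[
x\,(5/8,1/4,1/8)+(1-x)(1/2,1/4,1/4).
\]
Using $\mu_b$, these weights give $x=\frac7{10}x+\frac6{10}(1-x)$. Thus $x=2/3$, and the weights are $(7/12,3/12,2/12)$.

Let $\mathscr A_{(a)}=\{p,q,r\}$, $\mathscr A_{(a,b)}=\mathscr A_{(a,b,a)}=\{p,q\}$ and $\mathscr A_{(a,b,a,b)}=\{p\}$. The imaginary $b$ of the chain $(a,b,a,b)$ gives $p$ the probability $2/3$. The imaginary $b$ of $(a,b)$ gives it the probability $39/50$ if $q$ holds, and $1/10$ otherwise. Repeating the calculation inside the four-world space $T_{(a,b)}$ gives these two cells the weights $5/6$ and $1/6$, and it yields $2/3$ again.

There is no common prior here. It would have to equal both $\mu_a$ and $\mu_b$, but they give $p\wedge q\wedge r$ the probabilities $5/12$ and $21/40$. Note also that the answer would be $1/2$ if $a$ always considered the three cases equally likely. So the explicit beliefs of $b$ cannot be computed from the implicit beliefs of $b$ alone.

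\section{Characterization of the Rules}

We first define the objects that parametrize the rules.

\begin{df}
A tiered network, or simply a network, $\gamma$ consists of:
\begin{itemize}
\item a tree of subsets of $\G$ whose root is $\G$, whose leaves are the singletons, and in which every node other than a leaf is the disjoint union of its two or more children;
\item for each node $J$ with parent $N$, a distribution $\gamma^J\in\Delta(N\setminus J)$.
\end{itemize}
Write $J\to J'$ if $\gamma^J(J')>0$. We require this directed graph to be strongly connected on the children of each node.
\end{df}

If the tree has only a root and leaves, a network is an irreducible stochastic matrix on $\G$ with zero diagonal. Further tiers describe groups that consult outsiders only about events that all their members can observe. For two agents there is just one network.

\begin{df}
A family $(\mu_i)_{i\in\G}$, in which $\mu_i$ is a prior of $i$, is $\gamma$-balanced if
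\begin{equation}\label{bal}
\mu_i(X)=\sum_j\gamma^J(j)\,\mu_j(X)
\end{equation}
for every node $J\neq\G$, every $i\in J$ and every $J$-event $X$. The class $\D_\gamma$ consists of the connected spaces that have a $\gamma$-balanced family.
\end{df}

\subsection{Soundness}

We show that every network gives a rule. We use the standard fact that an irreducible Markov chain on a countable set has at most one stationary distribution, and has a strictly positive one if the set is finite.

\begin{lemma}\label{unique}
A connected space has at most one $\gamma$-balanced family, and all members of such a family have full support. A finite connected space has one.
\end{lemma}
\begin{proof}
Let $N$ be a node and $C$ an $N$-component. An \textit{$N$-family on $C$} is a family $(\mu_i)_{i\in N}$ of priors concentrated on $C$ that satisfies \eqref{bal} for all nodes $J\subsetneq N$. We prove by induction on $N$ that there is at most one, that its members have support $C$, and that there is one if $C$ is finite. The lemma is the case $N=\G$. If $N=\{i\}$, then $C$ is a cell, and the only prior concentrated on it is the belief of $i$ there.

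Suppose that $N$ is not a leaf. Below, $J,J'$ range over its children, and $B,B'$ over the $J$-components and $J'$-components inside $C$. Given an $N$-family on $C$, the number $\alpha(J,B)=\mu_i(B)$ is the same for all $i\in J$ by \eqref{bal}. If it is positive, conditioning on $B$ gives a $J$-family on $B$. By the induction hypothesis this is the unique such family $(\mu_i^B)_{i\in J}$, and its members have support $B$. Hence all $\mu_i$ with $i\in J$ have the same support $Z_J$, which is a $J$-event.

Equation \eqref{bal} for the complement of $Z_J$ shows that
\begin{equation}\label{supp}
J\to J'\quad\text{implies}\quad Z_{J'}\subseteq Z_J .
\end{equation}
By strong connectivity the sets $Z_J$ coincide. They form a non-empty $N$-event, so they equal $C$. In particular, all the families $\mu^B$ exist, and $\mu_i=\sum_B\alpha(J,B)\mu_i^B$ for $i\in J$.

Now suppose that all the $\mu^B$ exist. By the induction hypothesis this also holds whenever $C$ is finite. For distributions $\alpha(J,\cdot)$, the mixtures $\sum_B\alpha(J,B)\mu_i^B$ form an $N$-family exactly when
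\begin{equation}\label{weights}
\alpha(J,B)=\sum_{J',B'}\alpha(J',B')\sum_{j\in J'}\gamma^J(j)\mu_j^{B'}(B)\qquad\text{for all }(J,B).
\end{equation}
Let $\lambda$ be the positive distribution with $\sum_J\lambda_J\gamma^J(J')=\lambda_{J'}$. Then
\[
Q\big((J',B'),(J,B)\big)=\frac{\lambda_J}{\lambda_{J'}}\sum_{j\in J'}\gamma^J(j)\mu_j^{B'}(B)
\]
is a stochastic matrix, and \eqref{weights} says that $\lambda_J\alpha(J,B)$ is stationary for $Q$.

The matrix $Q$ is irreducible. Indeed, given a non-empty closed set of states, let $Z_J$ be the union of the $B$ such that $(J,B)$ belongs to it. These sets satisfy \eqref{supp}, so they all equal $C$. Uniqueness of $\alpha$ follows.

If $C$ is finite, $Q$ has a stationary distribution $\pi$. Its marginal on the children is stationary for the irreducible matrix $(J',J)\mapsto\lambda_J\gamma^J(J')/\lambda_{J'}$, and so it equals $\lambda$. Hence $\alpha(J,B)=\pi(J,B)/\lambda_J$ defines distributions that solve \eqref{weights}.
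\end{proof}

\begin{df}
Let $T\in\D_\gamma$ have the balanced family $(\mu_i)$. The $\gamma$-rule defines $T/f$ as follows. A set $X\subseteq W'$ is an $i$-event iff $f^{-1}(X)$ is an $i$-event of $T$. The belief of $i$ on a cell is $f_\#\mu_i$ conditioned on that cell.
\end{df}

\begin{thm}\label{sound}
For every network $\gamma$, the class $\D_\gamma$ is a domain, and the $\gamma$-rule is a rule on it.
\end{thm}
\begin{proof}
The class contains the finite connected spaces by Lemma \ref{unique}. Let $(\mu_i)$ be balanced on $T$. The $J$-events of $T*K$, and those of the product of $T$ with a hidden coin, are the preimages of the $J$-events of $T$. So we obtain balanced families by taking $\mu_i(w)K(w,z)$ in the first case, and the product of $\mu_i$ with $i$'s belief about the coin in the second. For a fair coin, both sections of a $J$-event of the product are $J$-events of $T$, so the products of the $\mu_i$ with the fair distribution are balanced. Thus $\D_\gamma$ is a domain.

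The preimage of a $J$-event of $T/f$ is a $J$-event of $T$. Hence EI holds, $T/f$ is connected, and $(f_\#\mu_i)$ is a balanced family on $T/f$. By Lemma \ref{unique} it is the only one, and NEST follows.

For PRES, let $f$ be a morphism to $T'$. It maps cells onto cells, so $T'$ and $T/f$ have the same cells. Moreover, $f_\#\mu_i=\sum_w\mu_i(w)t'_i(f(w))$ is a prior of $i$ in $T'$ with full support. Therefore they have the same beliefs.
\end{proof}

\subsection{Completeness}

We now show that there are no other rules. In Lemmas \ref{cells}--\ref{tree} we fix an arbitrary rule on an arbitrary domain $\D$, and $T$ ranges over $\D$. These lemmas do not assume connectedness.

The first task is to determine the cells. The difficulty is that PRES says nothing when $f$ respects the beliefs of one agent but not those of another.

\begin{lemma}\label{cells}
A set $X\subseteq W'$ is an $i$-event of $T/f$ iff $f^{-1}(X)$ is an $i$-event of $T$.
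\end{lemma}
\begin{proof}
The direction from left to right is EI. For the converse, assume $\emptyset\neq X\neq W'$, and suppose that $e=1_X\circ f$ is constant on the cells of $i$. It suffices to show that $i$ is fully informed in $T/e$, since then EI applied to $T/e=(T/f)/1_X$ shows that $X$ is an $i$-event.

Let $\widetilde T=T\times U_{\{i\}}$, and let $\oplus$ be addition modulo $2$. Define a surjection onto $\{0,1\}^2$ and a space $S$ by
\[
h(w,c)=(c,\ c\oplus e(w)),\qquad S=\widetilde T/h .
\]
Each coordinate of $h$ is known to $i$, and is fair for every other agent at every world. So each coordinate is a morphism from $\widetilde T$ to $U_{\{i\}}$. By NEST and PRES, the quotient of $S$ by either coordinate is $U_{\{i\}}$. By EI both coordinates are constant on the cells of $i$ in $S$. Thus $i$ is fully informed in $S$.

Flipping $c$ is an automorphism of $\widetilde T$. By Lemma \ref{lossless}(c), flipping both coordinates is an automorphism of $S$. Its orbits are the fibers of $g(c,d)=c\oplus d$. Hence $g$ is a morphism from $S$ to $S/g$, and $i$ is fully informed in $S/g$. Finally, $g\circ h$ is the projection $\widetilde T\to T$ followed by $e$, so $S/g=T/e$.
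\end{proof}

Thus the definition of explicit knowledge in $\ALPC$ follows from the axioms.

\begin{cor}
Under every rule, $P^1_\theta\varphi\leftrightarrow E_\theta\varphi$ holds at every world of every model.
\end{cor}
\begin{proof}
Let $i$ be the last member of $\theta$. By Lemma \ref{cells}, the preimages of the $i$-events of $T_\theta$ are the sets closed under both $\sim_i$ and $\approx_\theta$. So the preimage of the support of $t_\theta(w)$ is the $({\sim_i}\circ{\approx_\theta})^+$-class of $w$.
\end{proof}

Next, we extend the rule from maps to channels. Let $T/K$ be the quotient of $T*K$ by $(w,z)\mapsto z$. When $K$ is a map, this agrees with the old notation by PRES and NEST.

\begin{lemma}\label{noise}
For composable channels $K$ and $L$, we have $(T/K)/L=T/(KL)$.
\end{lemma}
\begin{proof}
Let $f:W\to W'$ be a surjection. For a channel $L$ on $W'$, put $S_L=(T*fL)/(f\times\id)$. We first prove
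\begin{equation}\label{comm}
S_L=(T/f)*L .
\end{equation}
By Lemma \ref{cells}, the cells on both sides are the preimages of the cells of $T/f$.

Consider a relabeling $(x,z)\mapsto(x,g_x(z))$, and let $L'(x,\cdot)=(g_x)_\#L(x,\cdot)$. The corresponding relabeling of $T*fL$ is a morphism to $T*fL'$. By NEST and PRES, the quotient of $S_L$ by the relabeling is therefore $S_{L'}$. The relabeling identifies only worlds that share all their cells. By Lemma \ref{lossless} it is a morphism from $S_L$ to $S_{L'}$.

Fix $i$ and $x\in W'$, and consider the belief of $i$ in $S_L$ on the cell above $x$. Taking all the $g_y$ constant shows that it gives the worlds above $x$ the total probability $m$, where $m$ is the probability that $i$ gives $x$ at $x$ in $T/f$. For a non-empty set $Y$ of outputs possible at $x$, take $g_x=1_Y$ and $g_y=0$ for $y\neq x$. Then $L'$ depends only on $s=L(x,Y)$. So the probability of $\{x\}\times Y$ is a number $\psi(s)$, where the function $\psi$ does not depend on $L$ or $Y$.

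Disjoint sets of outputs give $\psi(s+s')=\psi(s)+\psi(s')$ for $s,s'>0$ with $s+s'\le1$. Since $\psi\ge0$ and $\psi(1)=m$, we get $\psi(s)=ms$, first for rational $s$ and then by monotonicity. This proves \eqref{comm}.

Apply \eqref{comm} to the space $T*K$ and the map $f(w,y)=y$. It shows that $(T/K)/L$ is the quotient of $(T*K)*fL$ by $(w,y,z)\mapsto z$. This map factors through $(w,y,z)\mapsto(w,z)$, which is a morphism to $T*(KL)$. The lemma follows from NEST and PRES.
\end{proof}

We can now extract a distribution on all of $W$ for each agent. A \textit{test} is a channel with outputs $\{0,1\}$ whose entries are bounded away from zero.

\begin{lemma}\label{measure}
For each $T$ there are unique $\mu_i^T\in\Delta(W)$ such that, for every test $K$, each agent $i$ is uninformed in $T/K$ and has the belief $\mu_i^TK$. Moreover,
\begin{equation}\label{nat}
\mu_i^{T/f}=f_\#\mu_i^T .
\end{equation}
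If all agents are uninformed in $T$, then $\mu_i^T$ is the belief of $i$.
\end{lemma}
\begin{proof}
If all entries of a channel $K$ are positive, then all agents are uninformed in $T/K$ by Lemma \ref{cells}. Let $b(K)$ be the belief of $i$ there. In a space $S$ where all agents are uninformed, every surjection on $S*L$ is lossless, so passing to $S/L$ multiplies each belief by $L$. Hence Lemma \ref{noise} gives
\[
b(KL)=b(K)L .
\]

Choose $u\in\Delta(W)$ with full support, and let $R$ be the channel with all rows equal to $u$. For $0<\varepsilon<1$ put
\[
K_\varepsilon=(1-\varepsilon)\,\id+\varepsilon R,\qquad \nu_\varepsilon=\frac{b(K_\varepsilon)-\varepsilon u}{1-\varepsilon}.
\]
If $1-\varepsilon'=(1-\varepsilon)(1-\delta)$, then $K_{\varepsilon'}=K_\varepsilon K_\delta$. Thus $b(K_{\varepsilon'})=(1-\delta)b(K_\varepsilon)+\delta u$, which gives $\nu_{\varepsilon'}=\nu_\varepsilon$. Let $\mu_i^T$ be this common value. Its total mass is $1$, and letting $\varepsilon\to0$ shows that it is non-negative. We have $b(K_\varepsilon)=\mu_i^TK_\varepsilon$.

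Let $K$ be a test. For small $\varepsilon$, the matrix $L=(K-\varepsilon RK)/(1-\varepsilon)$ is a channel, and $K_\varepsilon L=K$. Hence $b(K)=b(K_\varepsilon)L=\mu_i^TK$. The tests $K(w,1)=(1+1_X(w))/3$ show that $\mu_i^T$ is unique. Equation \eqref{nat} follows from uniqueness and $(T/f)/K=T/(fK)$. The last claim follows from uniqueness and the observation about $S/L$ above.
\end{proof}

So far $\mu_i^T$ has not been related to the beliefs of an informed agent. To do this, we use a coin about which the agents disagree.

\begin{lemma}\label{prior}
The distribution $\mu_i^T$ is a prior of $i$ in $T$.
\end{lemma}
\begin{proof}
First let $H$ be a bounded function on a space $S\in\D$ with $t_jH=0$ for \emph{all} $j$. For small $\delta>0$, the formula $K(w,1)=\frac12+\delta H(w)$ defines a test. Its output is fair for every agent at every world, so $S/K=U_\emptyset$ by PRES. By Lemma \ref{measure}, $\mu_i^S(H)=0$.

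Now let $h$ be a function on $T$ with $|h|\le1$ and $t_ih=0$. Let $S$ be the product of $T$ with the hidden coin in which $\rho_i=1-\varepsilon$ and $\rho_j=1/2$ for $j\neq i$. Put $H(w,1)=h(w)$ and $H(w,0)=-h(w)$. Then $t_iH=0$ because $t_ih=0$, and $t_jH=0$ for $j\neq i$ because $j$ considers the coin fair. Hence $\mu_i^S(H)=0$.

By Lemma \ref{measure}, the marginals of $\mu_i^S$ are $\mu_i^T$ and the belief of $i$ about the coin. So $H(w,c)$ differs from $h(w)$ on a set of $\mu_i^S$-measure at most $\varepsilon$, and $|\mu_i^T(h)|\le2\varepsilon$. As $\varepsilon$ is arbitrary, $\mu_i^T(h)=0$. Taking $h=1_X-t_i1_X$ gives $\mu_i^T(X)=\sum_w\mu_i^T(w)t_i(w)(X)$ for every $X\subseteq W$.
\end{proof}

The next lemma shows that the weights of the events that a group can observe come from the agents outside it.

\begin{lemma}\label{pool}
Let $i\in J\subsetneq\G$. There is a unique $\gamma_i^J\in\Delta(\G\setminus J)$ such that
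\[
\mu_i^T(X)=\sum_{j\notin J}\gamma_i^J(j)\,\mu_j^T(X)
\]
for every $T\in\D$ and every $J$-event $X$ of $T$.
\end{lemma}
\begin{proof}
Put $F(\rho)=\mu_i^{O(J,\rho)}(\{1\})$. Suppose that $\rho$, $\rho'$ and $\rho+\rho'$ lie in $(0,1)^{\G\setminus J}$. Consider the space on $\{0,1,2\}$ in which the members of $J$ are fully informed and each $j\notin J$ has the belief $(1-\rho_j-\rho'_j,\rho_j,\rho'_j)$. Every surjection on it is lossless. Applying \eqref{nat} to the indicators of $\{1\}$, $\{2\}$ and $\{1,2\}$ gives
\[
F(\rho+\rho')=F(\rho)+F(\rho').
\]
Exchanging the two worlds of a coin gives $F(\rho)+F(\mathbf 1-\rho)=1$.

Extend $F$ to the positive orthant by $F(\rho)=kF(\rho/k)$ for large integers $k$, and then to $\mathbb R^{\G\setminus J}$ by taking differences. The extension is additive and non-negative on an open set, so it is linear. Its coefficients $\gamma_i^J(j)$ are non-negative and sum to $1$. The only prior of an uninformed agent is her belief. So Lemma \ref{prior} shows that the required equation holds for the event $\{1\}$ in every $O(J,\rho)$, and that no other coefficients work.

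Let $X$ be a non-empty $J$-event of any $T$, and let $S=T\times U_J$. For $c\in\{0,1\}$, the set $X_c=X\times\{c\}$ is a $j$-event exactly when $j\in J$. By Lemma \ref{cells}, $S/1_{X_c}$ is a coin $O(J,\rho)$. By \eqref{nat} the equation holds for $X_c$ in $S$. Add the equations for $c=0,1$ and project to $T$.
\end{proof}

\begin{lemma}\label{tree}
There is a network $\gamma$ such that $(\mu_i^T)_{i\in\G}$ is $\gamma$-balanced for every $T\in\D$.
\end{lemma}
\begin{proof}
Call a non-empty $J\subseteq\G$ \textit{unanimous} if, for every $T$ and every $J$-event $X$, the number $\mu_i^T(X)$ is the same for all $i\in J$. For unanimous $J\neq\G$, the distribution $\gamma_i^J$ does not depend on $i$, and we call it $\gamma^J$. We build the tree from below, keeping a partition of $\G$ into unanimous blocks. We begin with the singletons.

Suppose that there are at least two blocks. Draw $J\to J'$ if $\gamma^J(J')>0$. Every block has an outgoing arrow, and there are no loops. So there is a strongly connected component that no arrow leaves, and it has at least two blocks. Let $N$ be their union.

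For an $N$-event $X$ and a block $J\subseteq N$, let $m_J$ be the common value of $\mu_i^T(X)$ for $i\in J$. Lemma \ref{pool} gives $m_J=\sum_{J'\subseteq N}\gamma^J(J')m_{J'}$, where the sum is over blocks. The maximum of the $m_J$ thus propagates along arrows, so they are all equal. Hence $N$ is unanimous. Make $N$ the parent of these blocks, replace them by $N$, and repeat. The process ends with a network, and \eqref{bal} holds by Lemma \ref{pool}.
\end{proof}

We are ready to prove the main theorem.

\begin{thm}\label{complete}
Let $\D$ be a domain of connected spaces. For every rule on $\D$ there is exactly one network $\gamma$ such that $\D\subseteq\D_\gamma$ and the rule agrees with the $\gamma$-rule on $\D$.
\end{thm}
\begin{proof}
Take $\gamma$ from Lemma \ref{tree}. Every $T\in\D$ is connected and has the balanced family $(\mu_i^T)$, so $T\in\D_\gamma$. By Lemma \ref{cells}, the space $T/f$ has the cells prescribed by the $\gamma$-rule. By \eqref{nat} and Lemmas \ref{unique} and \ref{prior}, $f_\#\mu_i^T$ is a prior of $i$ in $T/f$ with full support. So $T/f$ also has the prescribed beliefs.

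For uniqueness, suppose that the rule agrees with the $\eta$-rule for a network $\eta$. If $(\mu_i)$ is $\eta$-balanced on $T$, then $(\mu_iK)$ is $\eta$-balanced on $T/K$, by the proof of Theorem \ref{sound}. Taking $K$ to be a test gives $\mu_i=\mu_i^T$. By Lemma \ref{pool}, $\eta^J=\gamma_i^J$ for every node $J\ne\G$ of $\eta$ and every $i\in J$.

It remains to show that the construction in Lemma \ref{tree} reproduces the tree of $\eta$. Suppose that the current blocks are nodes of $\eta$, and that the chosen component has union $N$. Let $N'$ be the least node of $\eta$ containing $N$. Every block of the component lies in a child of $N'$.

Suppose that one of them were a proper subset of a child $J$. Then all blocks meeting $J$ would be proper subsets of $J$, and their arrows would stay inside $J$. This gives $N\subseteq J$, contrary to the choice of $N'$. So the blocks of the component are children of $N'$. No arrow leaves the component, and the children of $N'$ are strongly connected, so it contains all of them. Thus $N=N'$, with the same children. By induction $\gamma=\eta$.
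\end{proof}

A rule is \textit{symmetric} if it commutes with renaming the agents.

\begin{cor}
On the finite connected spaces, rules correspond one-to-one to networks. There is exactly one symmetric rule. For two agents there is exactly one rule, and $\D_\gamma$, for their only network $\gamma$, is the largest domain of connected spaces that admits a rule.
\end{cor}
\begin{proof}
Only the claim on symmetry needs an argument. For a symmetric rule, the uniqueness in Lemmas \ref{measure} and \ref{pool} gives $\gamma^{\{i\}}(j)=1/(|\G|-1)$ for all $j\neq i$. The first step of the construction in Lemma \ref{tree} then merges all agents. Conversely, the rule of this network is symmetric.
\end{proof}

\subsection{Limits of the Result}

The same lemmas show that some restriction on the spaces is necessary, and that a natural dynamic axiom cannot be added. Let $T|X$ be the result of publicly announcing a non-empty set $X$: the worlds outside $X$ are removed and all beliefs are conditioned on $X$.

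\begin{thm}\label{limits}
\begin{itemize}
\item[(a)] There is no rule on the domain of all finite spaces.
\item[(b)] There is no rule on the domain of all countable connected spaces.
\item[(c)] For every rule on the finite connected spaces, there are $T$, $f$ and $X$ such that $T|f^{-1}(X)$ is connected and $(T/f)|X\neq(T|f^{-1}(X))/f$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $S_k$ be the space on $k$ worlds in which everyone is fully informed. Every permutation is an automorphism, so $\mu_i^{S_k}$ is uniform by \eqref{nat}. A surjection from $S_3$ to $S_2$ is a morphism, and \eqref{nat} now gives $1/3=1/2$.

(b) Let $W=\mathbb Z$. Give $a$ the cells $\{2k,2k+1\}$ and $b$ the cells $\{2k-1,2k\}$, with uniform beliefs. Let all other agents be fully informed. This space is connected, and translation by $2$ is an automorphism. By \eqref{nat}, $\mu_a^T$ would be a probability distribution invariant under this translation, which is impossible.

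(c) Let $W=\{0,1\}\times\{x,y,z\}$, let $f$ be the second projection, and let $X=\{x,y\}$. Agent $a$ knows the first coordinate, and her two beliefs about the second are $(1/2,1/4,1/4)$ and $(1/4,1/4,1/2)$. All others are uninformed with uniform beliefs. By Lemma \ref{pool}, the cells of $a$ have equal weights both before and after the announcement. She therefore gives $x$ the probability $3/5$ in $(T/f)|X$, and $7/12$ in $(T|f^{-1}(X))/f$.
\end{proof}

Part (a) is relevant to the five-world example of \cite{K24}, which is not connected. For a finite disconnected space, it is enough to supply weights for the $\G$-components. Add an uninformed observer $o$, and use a network whose root has the children $\G$ and $\{o\}$. The enlarged space is connected. By the proof of Lemma \ref{unique}, the observer affects the other agents' priors only through her probabilities of the $\G$-components.

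\subsection{Agreement and Coordination}

In a connected space, two agents $i,j$ \textit{agree to disagree} if, for some set $X$, the functions $t_i1_X$ and $t_j1_X$ are constant and different. This means that their probabilities of $X$ are common knowledge and unequal. A common prior excludes this \cite{Aumann}. The converse fails in general, because a space need not have any nontrivial event whose probabilities are common knowledge. Unawareness restores the converse.

\begin{thm}\label{agree}
Fix a rule on a domain $\D$ of connected spaces. A space $T\in\D$ has a common prior iff there is no $f$ such that two agents agree to disagree in $T/f$. It suffices to consider the indicators of single worlds.
\end{thm}
\begin{proof}
A common prior $\mu$ is balanced for every network. So by Theorem \ref{complete}, $f_\#\mu$ is a common prior of $T/f$. If $t_i1_X$ is constant in $T/f$, its value is $f_\#\mu(X)$, which does not depend on $i$.

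For the converse we may assume $|W|\ge2$. Let $w\in W$. The connected space $T/1_{\{w\}}$ is a coin $O(J,\rho)$, and $\rho_j=\mu_j^T(\{w\})$ for $j\notin J$. If no two agents agree to disagree in it, these numbers are equal. By Lemma \ref{pool}, $\mu_i^T(\{w\})$ has the same value for $i\in J$. As $w$ is arbitrary, the priors $\mu_i^T$ coincide.
\end{proof}

Finally, we give the rules a meaning in terms of behavior. We use the coordination game of Golub and Morris \cite{GM}. Let $T$ be finite and connected. Let $(g_{ij})$ be an irreducible stochastic matrix on $\G$ with zero diagonal, and let $\lambda$ be its stationary distribution. Player $i$ has a target $y_i:W\to\mathbb R$ and chooses a real action $\sigma_i$ to minimize the expectation of
\[
(1-\beta)(\sigma_i-y_i)^2+\beta\sum_jg_{ij}(\sigma_i-\sigma_j)^2,\qquad 0<\beta<1 .
\]
As $\beta\to1$, all equilibrium actions tend to one number, called the \textit{convention} \cite{GM}. We recall the argument in the proof below.

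In a model with chains, each imaginary player responds to the players she imagines. Assume that the targets are constant on the $\approx_\theta$-classes for all $\theta$, so that everyone is aware of them. For $h$ constant on the $\approx_\theta$-classes, let $t_\theta h(w)$ be its expectation under $t_\theta(w)$. The best-response equations are
\begin{equation}\label{game}
\sigma_\theta=(1-\beta)\,t_\theta y_i+\beta\sum_{j\neq i}g_{ij}\,t_\theta\sigma_{\theta\cdot j},
\end{equation}
where $i$ is the last member of $\theta$. By the contraction principle they have a unique uniformly bounded solution.

\begin{thm}\label{coord}
In this setting, use the rule of the one-tier network $\gamma^{\{i\}}(j)=\lambda_jg_{ji}/\lambda_i$.
\begin{itemize}
\item[(a)] For every chain $\theta$ and world $w$,
\[
\lim_{\beta\to1}\sigma_\theta(w)=\sum_i\lambda_i\,\mu_i^T(y_i).
\]
Thus all real and imaginary players reach the convention of $T$, whatever else they are unaware of.
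\item[(b)] Let $S$ be any belief space with the same cells as $T/f$. If, for all targets $y_i$ on $W'$, the convention of $S$ equals the convention of $T$ with the targets $y_i\circ f$, then $S=T/f$.
\end{itemize}
\end{thm}
\begin{proof}
First consider the game without unawareness on a finite connected space with $\gamma$-balanced family $(\mu_i)$. The matrix $Q((i,w),(j,v))=g_{ij}t_i(w)(v)$ is irreducible, since the chain can change the agent while staying at a world, and the space is connected. The equilibrium is $(1-\beta)\sum_k\beta^kQ^kr$, where $r(i,w)=t_iy_i(w)$.

Put $\pi(i,w)=\lambda_i\sum_j\gamma^{\{i\}}(j)\mu_j(w)$. By \eqref{bal}, $\sum_w\pi(i,w)t_i(w)=\lambda_i\mu_i$. It follows that $\pi Q=\pi$ and $\pi(r)=\sum_i\lambda_i\mu_i(y_i)$. By the ergodic theorem for finite irreducible chains, every equilibrium action tends to this number.

(a) Suppose first that $\approx_\theta$ does not change when a chain of length at least $d$ is extended. For such a chain, \eqref{game} describes the game without unawareness on $T_\theta$. By \eqref{nat} its convention is that of $T$. For shorter chains the claim follows from \eqref{game} by downward induction on the length.

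In general, extend $\theta=\theta_0$ to random chains $\theta_1,\theta_2,\dots$, choosing each next agent according to $(g_{ij})$. Let $i_k$ be the last member of $\theta_k$. Then $\sigma_\theta$ is the mean of
\[
(1-\beta)\sum_k\beta^k\,t_{\theta_0}\cdots t_{\theta_k}y_{i_k}.
\]
Along each path, $\approx_{\theta_k}$ changes fewer than $|W|$ times. So the probability $\delta_d$ that it changes after length $d$ tends to $0$. Freezing the awareness sets at length $d\ge|\theta|$ alters $\sigma_\theta$ by at most $2\delta_d\max_{i,w}|y_i(w)|$, uniformly in $\beta$. The claim follows from the previous case.

(b) The space $S$ is connected, so it has a $\gamma$-balanced family $(\mu_i^S)$. Setting all targets but one to zero in the formula for the convention gives $\mu_i^S=f_\#\mu_i^T$. Hence $S$ and $T/f$ have the same cells and share priors of full support, so they are equal.
\end{proof}

\section{Related Work}

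The merging of cells and the chains are taken from Kubono \cite{K24}. Kubono and Tojo \cite{KT} develop this notion of explicit knowledge further and compare it with that of Fagin and Halpern \cite{FH}. Kubono \cite{K26} relates fragments of the resulting logic to unawareness structures. These studies are qualitative and motivate the transitive closure by examples. We derive it from axioms, and we do not use their proof systems.

In economics, Li \cite{Li} studies hierarchies of knowledge under unawareness, and Galanis \cite{Galanis} allows less aware agents to know less. Heifetz, Meier and Schipper \cite{HMS} treat probabilistic beliefs. They require beliefs in a less expressive space to be marginals of beliefs in a more expressive one, which corresponds to our lossless case. Their states may distinguish many beliefs over the same facts. Our question arises because $\ALPC$ identifies all worlds that agree on the atoms of which an agent is aware, so that projections are usually not lossless.

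The distributions that our axioms select are known for one-tier networks. Samet \cite{Samet} represented iterated expectations by Markov chains and characterized common priors by the agreement of their limits. Golub and Morris \cite{GM,GM2} extended this approach to networks and to spaces without a common prior, and they expressed conventions through stationary distributions. The Markov chains in Lemma \ref{unique} and Theorem \ref{coord} follow their method, and the formula for the convention without unawareness is theirs. The tiers are analogous to the hierarchy of cycles of Freidlin and Wentzell \cite{FW}. Our contribution is the converse: every consistent way of merging worlds in connected spaces uses such distributions.

Weighting merged states of a Markov chain by its stationary distribution is classical \cite{KS}. Stationary distributions have also been characterized axiomatically as methods of ranking \cite{PV,AT}. There a score or a ranking is the primitive output, whereas our axioms do not assume that cells have weights. The functional equation in Lemma \ref{pool} is the one by which Acz\'el and Wagner \cite{AW} and McConway \cite{Mc} characterized linear opinion pools. Using invariance under channels to prove uniqueness goes back to \v{C}encov \cite{Cencov}, and the encryption in Lemma \ref{cells} is the one-time pad. Earlier converses of the agreement theorem are based on bets and expectations of random variables \cite{Morris,Feinberg,HP}. Theorem \ref{agree} keeps Aumann's condition on events and varies awareness instead.

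\section{Conclusion}

We classified the rules for probabilistic explicit belief that satisfy EI, PRES and NEST on domains of connected belief spaces. Each of them yields the explicit knowledge of $\ALPC$, and each conditions on priors that are determined by the agents' present beliefs and a fixed network. For two agents, or under symmetry, no choice remains. This equips the logic with the probabilities needed for games, and it gives those priors a meaning without assuming a common prior.

Three questions remain. First, our beliefs have full support on their cells, and our spaces are at most countable. We have not classified rules for mistaken certainty or for general measurable spaces. Second, we do not know whether EI follows from the other two axioms. Third, Theorem \ref{limits}(c) shows that announcements and losses of awareness need not commute under any rule. It would be useful to axiomatize their interaction in a dynamic logic with the operators $P^s_\theta$.

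\begin{thebibliography}{99}
\bibitem{AW} J.~Acz\'el and C.~Wagner. A characterization of weighted arithmetic means. \textit{SIAM Journal on Algebraic and Discrete Methods}, 1:259--260, 1980.
\bibitem{AT} A.~Altman and M.~Tennenholtz. Ranking systems: the PageRank axioms. In \textit{Proceedings of the 6th ACM Conference on Electronic Commerce}, 2005.
\bibitem{Aumann} R.~J. Aumann. Agreeing to disagree. \textit{The Annals of Statistics}, 4:1236--1239, 1976.
\bibitem{Cencov} N.~N. \v{C}encov. \textit{Statistical Decision Rules and Optimal Inference}. American Mathematical Society, 1982.
\bibitem{FH} R.~Fagin and J.~Y. Halpern. Belief, awareness, and limited reasoning. \textit{Artificial Intelligence}, 34:39--76, 1988.
\bibitem{Feinberg} Y.~Feinberg. Characterizing common priors in the form of posteriors. \textit{Journal of Economic Theory}, 91:127--179, 2000.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \textit{Random Perturbations of Dynamical Systems}. Springer, 1984.
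\bibitem{Galanis} S.~Galanis. Unawareness of theorems. \textit{Economic Theory}, 52:41--73, 2013.
\bibitem{GM} B.~Golub and S.~Morris. Expectations, networks, and conventions. arXiv:2009.13802, 2020.
\bibitem{GM2} B.~Golub and S.~Morris. Higher-order expectations. Working paper, 2017.
\bibitem{Gul} F.~Gul. A comment on Aumann's Bayesian view. \textit{Econometrica}, 66:923--927, 1998.
\bibitem{HMS} A.~Heifetz, M.~Meier, and B.~C. Schipper. Unawareness, beliefs, and speculative trade. \textit{Games and Economic Behavior}, 77:100--121, 2013.
\bibitem{HP} Z.~Hellman and M.~Pint\'er. Consistent beliefs without common prior. arXiv:2501.09835, 2025.
\bibitem{KS} J.~G. Kemeny and J.~L. Snell. \textit{Finite Markov Chains}. Van Nostrand, 1960.
\bibitem{K24} Y.~Kubono. Logic of awareness for nested knowledge. arXiv:2402.08282, 2024.
\bibitem{K26} Y.~Kubono. On translating epistemic operators in a logic of awareness. arXiv:2602.18040, 2026.
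\bibitem{KT} Y.~Kubono and S.~Tojo. A representation of explicit knowledge and epistemic indistinguishability in a logic of awareness. arXiv:2512.22477, 2025.
\bibitem{Li} J.~Li. Interactive knowledge with unawareness. PIER Working Paper 08-023, 2008.
\bibitem{Mc} K.~J. McConway. Marginalization and linear opinion pools. \textit{Journal of the American Statistical Association}, 76:410--414, 1981.
\bibitem{MZ} J.-F. Mertens and S.~Zamir. Formulation of Bayesian analysis for games with incomplete information. \textit{International Journal of Game Theory}, 14:1--29, 1985.
\bibitem{Morris} S.~Morris. Trade with heterogeneous prior beliefs and asymmetric information. \textit{Econometrica}, 62:1327--1347, 1994.
\bibitem{PV} I.~Palacios-Huerta and O.~Volij. The measurement of intellectual influence. \textit{Econometrica}, 72:963--977, 2004.
\bibitem{Samet} D.~Samet. Iterated expectations and common priors. \textit{Games and Economic Behavior}, 24:131--141, 1998.
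\end{thebibliography}

\end{document}
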